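\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\myheading}[1]{\smallskip\noindent\textbf{#1}\hspace{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Single-Letter Universal Rate-Distortion-Classification Representations for Arbitrary Block Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
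Nguyen et al.~\cite{Nguyen} recently asked how much rate one encoder needs in order to serve many distortion and classification objectives, and treated a scalar Gaussian source with a jointly Gaussian label. In their model, each source letter carries its own label. A class label, however, usually describes a whole block and is not additive over its letters. We show that the optimal encoders are single-letter nonetheless. Consider a finite memoryless source, with or without decoder side information from a strictly positive channel. Take any family of block labels that has a bounded number of classes and is closed under reordering of the positions. We prove that every encoder can be replaced, at vanishing cost in rate and loss, by one that sends the output of a memoryless test channel together with a joint type. The channel is drawn from a fixed finite library, and one replacement serves all labels and all losses at once. This reduces the universal rate-distortion-classification function of every such family to a linear program. We evaluate it for two families of binary labels.
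\end{abstract}

\section{Introduction}
The limits of lossy compression can be computed because distortion adds over letters. Additivity reduces an optimization over all block encoders to an optimization over one test channel, and the reduction survives when the decoder has side information~\cite{WZ} or computes a function letter by letter~\cite{OR}.

Learned compression has brought further objectives. Perceptual quality was added in~\cite{BM}, and classification accuracy in~\cite{CDP,Wang}. Zhang et al.~\cite{Zhang} then introduced universal representations, in which one encoder is shared by many decoders. Nguyen et al.~\cite{Nguyen} carried this idea to the rate-distortion-classification (RDC) setting and found no rate penalty in the scalar Gaussian case. Later work treats Bernoulli sources~\cite{Bernoulli} and Gaussian vectors with linear Gaussian tasks~\cite{SW}.

These solutions require the label to be attached to a single letter or to be jointly Gaussian with the source. The output of a decision tree, a threshold circuit or a neural network is neither. Such a label may depend on the arrangement of the letters and on the last digit of a count, whereas the classical converse controls only averages over positions.

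Less is known for labels of this kind. Dubois et al.~\cite{Dubois} determine the rate needed for all tasks with a given invariance. For a general family, one-way communication complexity gives bounds in terms of VC dimension that are tight up to constant factors in the worst case~\cite{KNR,Hu}. Ghazi et al.~\cite{GKS} characterize the worst-case complexity of permutation-invariant functions of two binary strings, up to polynomial factors and an additive logarithm. The order of growth is known for particular functions such as Gap-Hamming~\cite{CR,HLPS}. None of these results identifies an optimal encoder for general labels.

This leaves the basic question open: can an encoder designed for a family of block labels beat classical quantization? We show that it cannot, to first order in the block length, if the family is closed under reordering of the positions. Decision trees, circuits and fully connected networks of a given size all form such families. The labels are otherwise arbitrary. They may be random, may change with the block length, and may depend on the decoder's side information.

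The encoders that we prove optimal send a quantized word and a joint type. Codes of this form were used to prove achievability results in multiterminal estimation~\cite{ZB,HA}. Our contribution is a converse, which holds against all encoders and for all labels simultaneously.

\section{Rate-Distortion-Classification Representations}
Let $(X_i,Y_i)$, $i\le n$, be independent with law $P(x)W(y|x)$ on finite alphabets $\cX$ and $\cY$. We assume throughout that
\begin{equation}
\min_x P(x)>0,\qquad w:=\min_{x,y}W(y|x)>0 .
\end{equation}
The encoder sees $\bX=X^n$ and the decoders see $\bY=Y^n$. The case $|\cY|=1$ is compression without side information. Logarithms are natural.

A \emph{representation} is a random variable $Z$, with values in a standard Borel space, such that $Z\leftrightarrow\bX\leftrightarrow\bY$. Its rate is $\frac1nI(\bX;Z|\bY)$. If $Z$ consists of a prefix-free message and shared randomness, this rate is at most the expected message length per letter.

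\myheading{Classification constraint.}
A \emph{task with $m$ classes} is a pair $F=(f,\ell)$. Here $f$ is an arbitrary kernel, which produces a label $S\sim f(\cdot|\bX,\bY)$ in $[m]$, conditionally independent of $Z$. The loss $\ell(s,a)$ is either $[0,1]$-valued, on an arbitrary set of actions, or the logarithmic loss. The risk of the best decoder is
\begin{equation}
L(F|Z)=\E\Big[\inf_a\E[\ell(S,a)\,|\,Z,\bY]\Big],
\end{equation}
and the constraint is $L(F|Z)\le C$. For the logarithmic loss it reads $H(S|Z,\bY)\le C$.

In~\cite{Nguyen,Wang} the entropy is conditioned on a reconstruction instead of on $Z$. Our converse covers that version by data processing. For real-valued reconstructions under mean-squared error nothing is lost in the other direction either, because an arbitrarily small perturbation makes the reconstruction determine a finite-valued $Z$.

\myheading{Reordered tasks.}
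For a permutation $\pi$ of $[n]$, let $\pi\mathbf{x}=(x_{\pi(1)},\dots,x_{\pi(n)})$. The task $F^\pi$ has the kernel $f(\cdot|\pi\mathbf{x},\pi\mathbf{y})$ and the same loss. We write
\begin{equation}
\bar L(F|Z)=\frac1{n!}\sum_\pi L(F^\pi|Z).
\end{equation}

\myheading{Distortion constraint.}
Let $S=X_1$, and let $\ell=\Delta$ be a bounded distortion measure, scaled to $[0,1]$. Then $\bar L(F|Z)$ is the least value of $\frac1n\sum_i\E\Delta(X_i,\hat X_i)$ that a decoder can attain. Distortion constraints are therefore tasks as well.

\section{Single-Letter Representations}
The type $\tp(\cdot)$ of a word, or of several words, is its table of letter counts. A \emph{library} is a finite family $\cQ=\{Q_v\}$ of channels from $\cX$ to finite alphabets. Let $I_v$ be the value of $I(X;U|Y)$ under the law $P(x)Q_v(u|x)W(y|x)$.

\begin{definition}
A \emph{single-letter representation} over $\cQ$ is specified by a selection rule $p(v|t)$. The encoder draws $V\sim p(\cdot|\tp(\bX))$, passes $\bX$ through the memoryless channel $Q_V$ to obtain $\bU$, and outputs
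\begin{equation}
Z^*=\big(V,\ \bU,\ \tp(\bX,\bU)\big).
\end{equation}
\end{definition}

Its rate satisfies, uniformly in the selection rule,
\begin{equation}\label{eq:rate}
I(\bX;Z^*|\bY)\le O(\log n)+\E\sum_i\log\frac{Q_V(U_i|X_i)}{Q_V(U_i|Y_i)}=n\,\E I_V+O(\sqrt n).
\end{equation}
Here $Q_v(u|y)$ is the induced single-letter law of $U$ given $Y$. The last step holds because the conditional mean of the sum, given $(V,\bX)$, is linear in $\tp(\bX)$.

The rate $\E I_V$ is also operational. By channel simulation with side information~\cite{LD}, shared randomness and a message of $nI_v+o(n)$ nats let both terminals agree on a word whose joint law with $(\bX,\bY)$ is within $o(1)$, in total variation, of that of the output of $Q_v$. The encoder then appends $V$ and the joint type, using $O(\log n)$ nats.

\section{Universal Representations}
\subsection{Definitions}
Let $\Theta$ be any set of constraints $(F,C)$. We call $\Theta$ \emph{symmetric} if $(F,C)\in\Theta$ implies $(F^\pi,C)\in\Theta$ for all $\pi$. The individual labels need not be symmetric functions. We write $\Theta+\eps$ for the set in which each $C$ is replaced by $C+\eps$. The next definition follows~\cite{Zhang,Nguyen}.

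\begin{definition}
The \emph{universal RDC function} is
\begin{equation}
R_n(\Theta)=\inf\Big\{\tfrac1nI(\bX;Z|\bY):\ L(F|Z)\le C\ \text{ for all }(F,C)\in\Theta\Big\}.
\end{equation}
The \emph{rate penalty} for serving several sets $\Theta_j$ with one encoder is $R_n(\bigcup_j\Theta_j)-\sup_jR_n(\Theta_j)$.
\end{definition}

Let $L_{v,t}(F)$ be the risk of a single-letter representation conditional on $V=v$ and $\tp(\bX)=t$. It does not depend on the selection rule. Let $P_n(t)=\Pr(\tp(\bX)=t)$.

\begin{definition}
The \emph{single-letter RDC function} $R_n^{\cQ}(\Theta)$ is the value of the linear program
\begin{equation}\label{eq:LP}
\min_{p(v|t)}\ \sum_{t,v}P_n(t)p(v|t)I_v\qquad\text{s.t.}\quad\sum_{t,v}P_n(t)p(v|t)L_{v,t}(F)\le C\ \text{ for all }(F,C)\in\Theta .
\end{equation}
\end{definition}

\subsection{Main Results}
\begin{theorem}\label{thm:main}
Fix $P$, $W$, $m$ and $\eps>0$. There are a library $\cQ$ and an integer $n_0$ with the following property. For every $n\ge n_0$ and every representation $Z$, there is a single-letter representation $Z^*$ over $\cQ$ such that
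\begin{equation}
\E I_V\le\tfrac1nI(\bX;Z|\bY)+\eps
\end{equation}
and, simultaneously for all tasks $F$ with at most $m$ classes,
\begin{equation}
L(F|Z^*)\le\bar L(F|Z)+\eps .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}, which builds on Appendices~\ref{app:profile}--\ref{app:sim}.
\end{proof}

The library does not depend on $n$ or on $Z$, and $Z^*$ does not depend on the task. Some averaging over tasks is unavoidable, since an encoder that knows a single function of $\bX$ can simply transmit its value.

\begin{theorem}\label{thm:RDC}
Let $\cQ$ be the library of Theorem~\ref{thm:main}. For all sufficiently large $n$, every symmetric set $\Theta$ of constraints with at most $m$ classes satisfies
\begin{equation}
R_n(\Theta+\eps)-\eps\ \le\ R_n^{\cQ}(\Theta+\eps)\ \le\ R_n(\Theta)+\eps .
\end{equation}
The same holds if $R_n$ denotes the least expected length per letter of a prefix code with shared randomness.
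\end{theorem}
\begin{proof}
See Appendix~\ref{app:RDC}.
\end{proof}

Thus the optimization over encoders reduces to~\eqref{eq:LP}, which has polynomially many variables. The labels enter only through their Bayes risks under memoryless noise with known joint type. A permutation-invariant function of $(\bX,\bY)$ is a symmetric family with one member. Theorem~\ref{thm:RDC} therefore also gives the expected one-way communication complexity of every such function with bounded range under the law $(PW)^n$, up to $o(n)$ nats and $o(1)$ in the error probability.

The proof has four parts.
\begin{enumerate}
\item We attach a test channel to $Z$, and show that the encoder can determine it without seeing $\bY$ (Appendix~\ref{app:profile}).
\item At scale $\sqrt n$, the joint type of $(\bX,\bY)$ contains a Gaussian component that no decoder can see. Its covariance depends only on that test channel. Below this scale, no decoder can resolve the type beyond certain marginal counts (Appendix~\ref{app:type}).
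\item Once the pairwise types seen by the label and by the decoder are fixed, the risk of a reordered task depends only on the normalized joint type of source and decoder output (Appendix~\ref{app:cont}).
\item A single-letter decoder can reproduce all of these statistics (Appendix~\ref{app:sim}).
\end{enumerate}

Several tools are borrowed. Conditioning on the past of one word and the future of the other is standard in converse proofs; see, e.g.,~\cite{BR}. The splitting into forward and backward martingales follows Lyons and Zheng~\cite{LZ}. Projections onto additive functions, like the one in Appendix~\ref{app:type}, appear in the achievability analysis of Han and Amari~\cite{HA}. Lemma~\ref{lem:conv} is in the spirit of H\'ajek's convolution theorem~\cite{Hajek}, and is proved by a characteristic-function form of Stein's method~\cite{Stein}. Replacing a posterior by a few samples is Maurey's empirical method~\cite{Pisier}.

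\section{Binary Source}
Let $\cX=\{0,1\}$. Write $R_n(D,C)$ for the universal RDC function when each letter must be reproduced with Hamming distortion at most $D>0$, and each label of a given family must have risk at most $C>0$. Let $h_2$ be the binary entropy function, and put
\[
\varphi(b)=\log2-h_2\Big(\frac{1-b}2\Big)=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)} .
\]

\begin{theorem}\label{thm:binary}
(a) Let $P$ be uniform, with no side information. Fix $k$, let the labels be all parities of $k$ positions, and let the risk be the error probability. Then
\begin{equation}\label{eq:parity}
\lim_n R_n(D,C)=\min\big\{\E\varphi(B):\ \E B\ge1-2D,\ \E B^k\ge1-2C\big\},
\end{equation}
where $B$ ranges over random variables in $[0,1]$. The limiting rate penalty for serving both constraints is always zero if $k\le2$. It is positive for some $(D,C)$ if $k\ge3$.

(b) Let $\cY=\{0,1\}$, let the label be $S=\sum_iX_iY_i\bmod2$, and let the risk be $H(S|Z,\bY)$. If $c=C/\log2\le1$, then
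\begin{equation}\label{eq:ip}
\lim_n R_n(D,C)=(1-c)H(X|Y)+c\,R_{\mathrm{WZ}}(D/c),
\end{equation}
where $R_{\mathrm{WZ}}$ is the Wyner--Ziv function~\cite{WZ} for Hamming distortion.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

In part (a), the penalty arises because the two objectives allocate rate differently. Reconstruction is best served by treating all blocks equally. At low rates, longer parities are better served by describing a few blocks accurately.

\section{Conclusion}
For memoryless sources, a test channel and a joint type form an asymptotically optimal universal representation for every symmetric family of block labels. This holds jointly with any bounded distortion constraints and in the presence of side information. The theorem is first-order: it does not resolve rates of $o(n)$ nats, and the compactness argument gives no explicit $n_0$. Channels $W$ with zero entries are not covered.

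\appendix

\subsection{The Profile of a Scheme}\label{app:profile}
A \emph{scheme} is a pair $(Z,\bX)$ with an arbitrary joint law, together with the output $\bY$ of the memoryless channel $W$, so that $Z\leftrightarrow\bX\leftrightarrow\bY$. Limits are taken along an arbitrary sequence of schemes with $n\to\infty$. ``With high probability'' means with probability tending to one. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $q=|\cX|$.

For a distribution $u$ on $\cX$, let $\E_u$ denote expectation under $u(x)W(y|x)$, and let $h(u)$ be $H(X|Y)$ under this law. The probability measures $\Pi$ on the simplex of such $u$ form a compact space under the Wasserstein-1 distance $d$. We write $\Pi[\psi]=\int\psi\,d\Pi$.

Let $\pi$ be a uniform permutation, independent of the scheme. \emph{From now on, subscripts refer to the order $\pi$}, so that $X_i$ means $X_{\pi(i)}$. Put
\[
\cE_i=(Z,\pi,Y_{<i},X_{>i}),\qquad \cH_i=(Z,\pi,Y_{\le i},X_{>i}).
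\]
Then $\cH_{i-1}=(\cE_i,X_i)$, $\cH_i=(\cE_i,Y_i)$, and $\cH_0,\dots,\cH_n$ is a Markov chain. Define
\[
\mu_i=\Pr(X_i=\cdot\,|\cE_i),\qquad \nu_i=\Pr(X_i=\cdot\,|\cH_i)=\Pr(X_i=\cdot\,|Z,\pi,\bY,X_{>i}).
\]
Given $\cE_i$, the pair $(X_i,Y_i)$ has law $\mu_i(x)W(y|x)$. Hence $\nu_i(x)\propto\mu_i(x)W(Y_i|x)$. For fixed $Y_i$, the map $\mu_i\mapsto\nu_i$ is bi-Lipschitz, with constants that depend only on $w$. The \emph{profile} of the scheme is the random measure
\[
\Pi_n=\frac1n\sum_i\delta_{\mu_i}.
\]

Functions of $(\cE_i,X_i,Y_i)$ with mean zero given $\cH_{i-1}$ are \emph{forward} martingale differences for the filtration $(Z,\pi,\bX,Y_{\le i})$. Those with mean zero given $\cH_i$ are \emph{backward} martingale differences for $(Z,\pi,\bY,X_{\ge i})$.

\begin{lemma}\label{lem:basic}
(a) $H(\bX|Z,\bY)=n\,\E\,\Pi_n[h]$.

(b) For every bounded measurable $\psi$, in probability,
\[
\frac1n\sum_i\psi(\mu_i,X_i,Y_i)-\int\E_u\psi(u,X,Y)\,\Pi_n(du)\to0 .
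\]

(c) Let $\Gamma$ be any discrete random variable, and let $\nu_i^\Gamma=\Pr(X_i=\cdot\,|Z,\Gamma,\pi,\bY,X_{>i})$. Then
\[
\frac1n\sum_i\E\|\nu_i^\Gamma-\nu_i\|\le\sqrt{2H(\Gamma|Z,\pi,\bY)/n}.
\]
In particular, if $\Gamma$ is generated from $(Z,\bX)$ and $H(\Gamma|Z,\bY)=o(n)$, then appending $\Gamma$ to $Z$ moves the profile by $o(1)$ in expected distance.
\end{lemma}
\begin{proof}
Part (a) is the chain rule. Part (c) follows from Pinsker's inequality and the identity $\sum_i\E D(\nu_i^\Gamma\|\nu_i)=I(\bX;\Gamma|Z,\pi,\bY)$.

For (b), subtract a forward martingale and center. We may then assume that $\psi=\psi(u,x)$ and $\E_u\psi=0$. Define $\mathsf{G}_uk(x)=\E_u[\,\E_u[k(X)|Y]\,|X=x]$. This Markov kernel preserves $u$ and satisfies $\mathsf{G}_u(x,x')\ge w\,u(x')$. Hence $k=\sum_{j\ge0}\mathsf{G}_u^j\psi$ is bounded uniformly in $u$, and
\[
\psi(u,X)=\big(k(X)-\E_u[k(X)|Y]\big)+\big(\E_u[k(X)|Y]-\mathsf{G}_uk(X)\big).
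\]
At $(\mu_i,X_i,Y_i)$, the two terms are bounded backward and forward martingale differences. Their averages tend to zero.
\end{proof}

The profile depends on $\bY$ and $\pi$. The next lemma shows that the encoder can nevertheless predict it.

\begin{lemma}\label{lem:self}
Let $\bar\Pi_n=\E[\Pi_n|Z,\bX]$. Then $\E\,d(\Pi_n,\bar\Pi_n)\to0$.
\end{lemma}
\begin{proof}
Write $\pi$ as the product of transpositions $(1\,o_1)\cdots(n\,o_n)$, with independent $o_j$ uniform on $[j]$. Changing one $o_j$ changes at most three values of $\pi$. Let $\omega$ consist of $o_1,\dots,o_n$ and the letters of $\bY$ in their original order. Given $(Z,\bX)$, it has $2n$ independent coordinates.

Partition the space of profiles into finitely many cells of diameter at most $\eps$. Given $(Z,\bX)$, draw two independent cells, each distributed as the cell of $\Pi_n$. Let $\omega$ and $\omega'$ have the conditional laws given the first and the second cell, respectively. Marton's inequality~\cite{Marton} states that a product law $\mathsf{P}$ on $2n$ coordinates can be coupled with any law $\mathsf{P}'$ at expected Hamming distance at most $\sqrt{nD(\mathsf{P}'\|\mathsf{P})}$. Here the expected divergence is at most the logarithm of the number of cells. Using the inequality twice, we couple $\omega$ and $\omega'$ at expected distance $O(\sqrt n)$. Each of them has the original joint law with $(Z,\bX)$.

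Let $K$ be the set of original positions whose side-information letter or whose rank differs between $\omega$ and $\omega'$. Then $\E|K|=O(\sqrt n)$. Let $\Gamma$ consist of $\omega$, $\omega'$ and the source letters on $K$. Its entropy, given either $\omega$ or $\omega'$, is $O(\sqrt n\log n)$.

For a position outside $K$, the sets of later positions in the two orders differ only within $K$. Its two posteriors $\nu^\Gamma$ therefore coincide. Apply Lemma~\ref{lem:basic}(c) to $\omega$ and to $\omega'$, and pass from $\nu$ to $\mu$. This gives $\E\,d(\Pi_n(\omega),\Pi_n(\omega'))\to0$.

The two cells were conditionally independent. Hence two conditionally independent copies of $\Pi_n$ have expected distance at most $2\eps+o(1)$. The claim follows from the convexity of $d$.
\end{proof}

Given a measure $\Pi$, join distinct letters $a,b\in\cX$ by an \emph{edge} if $\int u(a)u(b)\,\Pi(du)>0$. Let $\phi(x)$ be the connected component of $x$, and apply $\phi$ to words letter by letter. Then $\Pi$-almost every $u$ is supported on one component.

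\begin{lemma}\label{lem:comp}
If $\Pi_n\to\Pi$ in probability, with $\Pi$ nonrandom, then $H(\phi(\bX)|Z,\bY)=o(n)$.
\end{lemma}
\begin{proof}
Put $a_i=H(\phi(X_i)|Z,\pi,\bY,X_{>i})\le H(\phi(X_i)|\cE_i)$. The entropy of $\phi(X)$ under $u$ is continuous in $u$ and vanishes $\Pi$-almost everywhere, so $\sum_ia_i=o(n)$. Choose $i=n-o(n)$ with $a_i=o(1)$. Since $\pi$ is uniform, $H(\phi(X_j)|Z,\pi,\bY,X_{>i})=a_i$ for every $j\le i$. Thus $H(\phi(\bX)|Z,\bY)\le(n-i)\log q+ia_i=o(n)$.
\end{proof}

Call a sequence of schemes \emph{$\Pi$-regular} if $\tp(\bX)$ is nonrandom, $\Pi_n\to\Pi$ in probability, and $Z$ determines $\phi(\bX)$.

Let $\Pi$ have finite support and mean $P$. It defines the channel $Q_\Pi(u|x)=\Pi(\{u\})u(x)/P(x)$, for which
\begin{equation}\label{eq:Iv}
I(X;U|Y)=H(X|Y)-\Pi[h].
\end{equation}
Let $\mathrm{SL}(\Pi,t)$ be the scheme in which $\bX$ is uniform among words of type $t$, $\bU$ is the output of $Q_\Pi$, and $Z=(\bU,\tp(\bX,\bU))$.

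\begin{lemma}\label{lem:SL}
If $t/n\to P$, then $\mathrm{SL}(\Pi,t)$ is $\Pi$-regular and $\frac1n\sum_i\E\|\mu_i-U_i\|\to0$.
\end{lemma}
\begin{proof}
Let $\nu_i^\circ(x)\propto U_i(x)W(Y_i|x)$. Their product would be the posterior of $\bX$ given $(\bU,\bY)$ if $\bX$ had law $P^n$. By the chain rule,
\begin{equation}\label{eq:prod}
\sum_i\E D(\nu_i\|\nu_i^\circ)=\E D\Big(P_{\bX|Z,\bY}\,\Big\|\,\prod_i\nu_i^\circ\Big)\le H(\tp(\bX,\bU))+D(P_{\bX}\|P^n)=o(n).
\end{equation}
Pinsker's inequality gives the second claim. The first follows because the empirical law of the $U_i$ tends to $\Pi$, and $U_i$ determines $\phi(X_i)$.
\end{proof}

\subsection{Fluctuations of the Joint Type}\label{app:type}
Let $t=\tp(\bX)$ and $\tau=\tp(\bX,\bY)$. Let $e_{xy}$ be the standard basis of $\mathbb{R}^{\cX\times\cY}$, and put $\bar e(x,y)=e_{xy}-\sum_{y'}W(y'|x)e_{xy'}$. Define
\[
T=\frac1{\sqrt n}\sum_j\bar e(X_j,Y_j),\qquad\text{so that}\qquad T(x,y)=\frac{\tau(x,y)-t(x)W(y|x)}{\sqrt n}.
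\]
Let $p_u$ be the coordinatewise least-squares projection of $\bar e$, under $\E_u$, onto the functions
\[
(x,y)\mapsto b(y)-\sum_{y'}W(y'|x)b(y').
\]
Normalize $b$ by $\sum_yb(y)=0$. The squared norm of such a function is then at least $w\sum_yb(y)^2$. So $p_u(x,y)$ is well defined for all $(x,y)$ and continuous in $u$. The residual $r_u=\bar e-p_u$ satisfies
\begin{equation}\label{eq:orth}
\E_u[r_u|X]=0,\qquad\E_u[r_u|Y]=0,\qquad\E_u[r_up_u^{\top}]=0 .
\end{equation}
Put $\Sigma(u)=\E_u[r_ur_u^\top]$. For each $\theta$, the quantity $\theta^\top\Sigma(u)\theta$ is a minimum of linear functions of $u$, and hence is concave. Finally, let
\[
N=\frac1{\sqrt n}\sum_jp_{\mu_j}(X_j,Y_j).
\]
Both $T$ and $N$ are normalized sums of bounded forward martingale differences, so they are tight.

\begin{lemma}\label{lem:conv}
Suppose that $\Pi_n\to\Pi$ in probability. For each $\theta$, uniformly over complex functions $g$ of $(Z,\bY)$ with $|g|\le1$,
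\[
\E\big[g\,e^{\ii\theta\cdot T}\big]=e^{-\theta^\top\Pi[\Sigma]\theta/2}\,\E\big[g\,e^{\ii\theta\cdot N}\big]+o(1).
\]
\end{lemma}
\begin{proof}
For $z\in[0,1]$, put
\[
\rho_j=n^{-1/2}\,\theta\cdot r_{\mu_j}(X_j,Y_j),\qquad\delta_j=n^{-1/2}\,\theta\cdot p_{\mu_j}(X_j,Y_j)+z\rho_j .
\]
These are $O(n^{-1/2})$ and are functions of $(\cH_{j-1},\cH_j)$. Let $\Xi=g\exp(\ii\sum_j\delta_j)$ and $\chi(z)=\E\,\Xi$. We must compare $\chi(1)$ with $\chi(0)$, and we have $\chi'(z)=\ii\sum_j\E[\rho_j\Xi]$. Define
\[
\alpha_j=\E\big[e^{\ii(\delta_1+\dots+\delta_j)}\big|\cH_j\big],\qquad\beta_j=\E\big[g\,e^{\ii(\delta_{j+1}+\dots+\delta_n)}\big|\cH_j\big].
\]
By the Markov property, every bounded function $\psi$ of $(\cH_{j-1},\cH_j)$ satisfies
\begin{equation}\label{eq:markov}
\E[\psi\,\Xi]=\E\big[\psi\,\alpha_{j-1}e^{\ii\delta_j}\beta_j\big].
\end{equation}

\myheading{Step 1: $\alpha$ and $\beta$ vary slowly.}
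Since $\alpha_j=\E[\alpha_{j-1}e^{\ii\delta_j}|\cH_j]$, we have
\[
\E|\alpha_{j-1}e^{\ii\delta_j}-\alpha_j|^2=\E|\alpha_{j-1}|^2-\E|\alpha_j|^2 .
\]
This telescopes, and $\sum_j\delta_j^2=O(1)$. Therefore $\sum_j\E|\alpha_{j-1}-\alpha_j|^2=O(1)$. The same holds for $\beta$, because $\beta_{j-1}=\E[e^{\ii\delta_j}\beta_j|\cH_{j-1}]$.

The law $u(x)W(y|x)$ is at least $w$ times the product of its marginals. Hence $\E_u|a(X)-b(Y)|^2\ge w(\Var a+\Var b)$ for all $a$ and $b$. Given $\cE_j$, the variables $\alpha_{j-1},\beta_{j-1}$ are functions of $X_j$, and $\alpha_j,\beta_j$ are functions of $Y_j$. With $\tilde\alpha_j=\alpha_{j-1}-\E[\alpha_{j-1}|\cE_j]$ and $\tilde\beta_j=\beta_j-\E[\beta_j|\cE_j]$, we obtain
\begin{equation}\label{eq:energy}
\sum_j\big(\E|\tilde\alpha_j|^2+\E|\tilde\beta_j|^2\big)=O(1).
\end{equation}

\myheading{Step 2: a differential equation for $\chi$.}
By~\eqref{eq:orth}, $\rho_j$ is orthogonal to all functions of $\cH_{j-1}$ and to all functions of $\cH_j$. Expanding $e^{\ii\delta_j}$ in~\eqref{eq:markov} thus gives
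\[
\E[\rho_j\Xi]=\E[\rho_j\tilde\alpha_j\tilde\beta_j]+\ii\,\E[\rho_j\delta_j\alpha_{j-1}\beta_j]+O(n^{-3/2}).
\]
By~\eqref{eq:energy}, the first terms sum to $O(n^{-1/2})$. In the second term, replace $\rho_j\delta_j$ by
\[
c_j=\E[\rho_j\delta_j|\cE_j]=z\,\theta^\top\Sigma(\mu_j)\theta/n .
\]
The error is $O(n^{-1})\,\E(|\tilde\alpha_j|+|\tilde\beta_j|)$, which also sums to $O(n^{-1/2})$. By~\eqref{eq:markov} again, $\E[c_j\alpha_{j-1}\beta_j]=\E[c_j\Xi]+O(n^{-3/2})$. Therefore, uniformly in $z$ and $g$,
\[
\chi'(z)=-z\,\E\big[\theta^\top\Pi_n[\Sigma]\theta\;\Xi\big]+O(n^{-1/2})=-z\,\theta^\top\Pi[\Sigma]\theta\,\chi(z)+o(1).
\]
Solving this equation on $[0,1]$ proves the lemma.
\end{proof}

Let $\Lambda$ be the lattice of integer tables $v(x,y)$ whose $x$-marginal and $(\phi(x),y)$-marginal both vanish. In a regular scheme, the decoder knows $\tau$ modulo $\Lambda$.

\begin{lemma}\label{lem:smooth}
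Consider a $\Pi$-regular sequence, and let $v_n\in\Lambda$ satisfy $\|v_n\|=o(\sqrt n)$. Then the total variation distance between $(Z,\bY,\tau)$ and $(Z,\bY,\tau+v_n)$ tends to zero.
\end{lemma}
\begin{proof}
We may assume that $\Lambda$ has rank $k\ge1$. Fix $\eps>0$.

\myheading{Step 1: positions of pure noise.}
For $0<\rho\le w/2$, generate $\bY$ as follows. Each position joins a set $J$ independently with probability $\rho$. On $J$ the output is uniform. Elsewhere it is drawn from $(W-\rho/|\cY|)/(1-\rho)$, whose entries are at least $w/2$.

Define $\mu_i',\nu_i'$ like $\mu_i,\nu_i$, with each $Y_j$ replaced by $(Y_j,1\{j\in J\})$. Then $\nu_i'=\nu_i^J$ and $\nu_i'\le(2/w)\mu_i'$. Moreover, $\nu_i'=\mu_i'$ for $i\in J$. We claim that, for suitable $\rho,c>0$, the event
\[
\mathcal{G}=\Big\{\sum_{i\in J}\nu_i'(a)\nu_i'(b)\ge2cn\ \text{ for every edge }ab\Big\}
\]
has probability at least $1-\eps$ for large $n$.

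Indeed, $\nu_i\ge w\mu_i$. So there is $c_0>0$ such that, with high probability, $\frac1n\sum_i\nu_i(a)\nu_i(b)\ge2c_0$ for all edges. Since $H(J)=nh_2(\rho)$, Lemma~\ref{lem:basic}(c) lets us fix $\rho$ so small that, for large $n$, $\frac1n\sum_i\nu_i'(a)\nu_i'(b)\ge c_0$ for all edges with probability at least $1-\eps/2$. On that event, $\frac1n\sum_i\mu_i'(a)\mu_i'(b)\ge c_0w^2/4$. The variables $(1\{i\in J\}-\rho)\mu_i'(a)\mu_i'(b)$ are forward martingale differences for the enlarged outputs. The claim follows with $c=\rho c_0w^2/16$.

\myheading{Step 2: two posterior samples are far apart.}
Let $\mathcal{B}=(Z,\pi,J,Y_{J^c})$. Given $(\mathcal{B},\bX)$, the word $Y_J$ is uniform. Thus $\nu_i'=\Pr(X_i=\cdot\,|\mathcal{B},X_{>i})$, and $\mathcal{G}$ is determined by $(\mathcal{B},\bX)$. Let $\bX'$ be a copy of $\bX$ that is independent of $(\bX,Y_J)$ given $\mathcal{B}$. Note that $\phi(\bX')=\phi(\bX)$.

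Let $A$ be a nonempty proper subset of a component, and let $ab$ be an edge leaving $A$. Given $(\mathcal{B},\bX',X_{>i})$, the probability that exactly one of $X_i,X_i'$ lies in $A$ is at least $\nu_i'(a)\nu_i'(b)$. By Azuma's inequality, the probability that $\mathcal{G}$ holds while this happens for fewer than $cn$ positions of $J$ is at most $e^{-c^2n/2}$.

Call a pair of distinct letters $\{a,b\}$ \emph{frequent} if $\{X_i,X_i'\}=\{a,b\}$ for at least $cn/q^2$ positions $i\in J$. We have shown that on $\mathcal{G}$, outside an event of probability $2^qe^{-c^2n/2}$, the frequent pairs connect every component.

\myheading{Step 3: Fourier decay.}
Let $\mathsf{p}(s)=\Pr(\mathcal{G},\tau=s\,|\,\mathcal{B},Y_J)$. It is supported on one coset of $\Lambda$. Let $\xi$ be a character of $\Lambda$, extended arbitrarily to a character of $\mathbb{Z}^{\cX\times\cY}$. Write $|\xi|$ for its distance from the trivial character in the dual torus of $\Lambda$, and put $\hat{\mathsf{p}}(\xi)=\sum_s\mathsf{p}(s)\xi(s)$. Expanding the square and averaging over $Y_J$ first gives
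\[
\E|\hat{\mathsf{p}}(\xi)|^2\le\E\Big[1_{\mathcal{G}}\prod_{i\in J}|\gamma(X_i,X_i')|\Big],\qquad\gamma(a,b)=\frac1{|\cY|}\sum_y\xi(e_{ay}-e_{by}).
\]
We have
\[
1-|\gamma(a,b)|^2=\frac1{2|\cY|^2}\sum_{y,y'}\big|1-\xi(e_{ay}-e_{by}-e_{ay'}+e_{by'})\big|^2 .
\]
When $\{a,b\}$ runs over pairs that connect every component, the vectors on the right generate $\Lambda$. In that case some frequent pair has $|\gamma(a,b)|\le e^{-c_1|\xi|^2}$, with a constant $c_1>0$. By Step 2, for some $c_2>0$,
\[
\E|\hat{\mathsf{p}}(\xi)|^2\le e^{-c_2n|\xi|^2}+2^qe^{-c^2n/2}.
\]
Since $|1-\xi(v_n)|=O(\|v_n\|\,|\xi|)$, Plancherel's identity yields
\[
\E\sum_s|\mathsf{p}(s)-\mathsf{p}(s-v_n)|^2=O\big(\|v_n\|^2n^{-1-k/2}\big)=o(n^{-k/2}).
\]
The ball of radius $K\sqrt n$ around $\E\tau$ contains $O(K^kn^{k/2})$ points of any coset. By Cauchy--Schwarz, its contribution to $\E\sum_s|\mathsf{p}(s)-\mathsf{p}(s-v_n)|$ is $o(1)$. By Chebyshev's inequality, the rest contributes $O(K^{-2})$. Hence the total variation distance in the lemma is at most $\eps+O(K^{-2})+o(1)$. Let $K\to\infty$ and $\eps\to0$.
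\end{proof}

\subsection{Continuity in the Joint Type}\label{app:cont}
Fix a finite alphabet $\hat\cX$. For a type $\lambda$ on $\cX\times\cY\times\hat\cX$, let $\E_\lambda$ denote the average over triples of words $(\mathbf{x},\mathbf{y},\hat{\mathbf{x}})$ of type $\lambda$.

\begin{lemma}\label{lem:cont}
Fix $c>0$. Let the types $\lambda,\lambda'$ have the same $(x,y)$-marginal and the same $(\phi(x),y,\hat x)$-marginal, and let $\|\lambda-\lambda'\|=o(n)$. Suppose that for each edge $ab$ and each $y$, some $\hat x$ satisfies $\lambda(a,y,\hat x)\ge cn$ and $\lambda(b,y,\hat x)\ge cn$. Then, uniformly over $[0,1]$-valued $f$ and $g$,
\[
\E_\lambda\big[f(\mathbf{x},\mathbf{y})g(\mathbf{y},\hat{\mathbf{x}})\big]-\E_{\lambda'}\big[f(\mathbf{x},\mathbf{y})g(\mathbf{y},\hat{\mathbf{x}})\big]\to0 .
\]
\end{lemma}
\begin{proof}
We first record a correlation bound. Let $A$ be a uniform $s$-subset of a finite set, and let $K$ be a uniform $k$-subset of $A$. Then the maximal correlation of $A$ and $K$ is at most $\sqrt{2k/s}$. To see this, run the chain $K\to A\to K'$ from two sets related by a transposition $(i\,j)$, and couple the two runs by that transposition. The outputs differ, by one exchange, only if $i$ or $j$ lies in $K'$. This has probability at most $2k/s$. So the chain contracts Lipschitz constants by the factor $2k/s$. This bounds the eigenvalue of every nonconstant eigenfunction, and hence the squared maximal correlation.

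Choose a spanning tree of each component. For each tree edge $ab$ and each $y$, take the symbol $\hat x$ from the hypothesis. In both tables, move $l=\lfloor cn/2q\rfloor$ counts from each of $(a,y,\hat x)$ and $(b,y,\hat x)$ to a new copy $*$ of the symbol $\hat x$. Call these $2l$ counts the \emph{reservoir} of $(ab,y)$. Neither average changes if $g$ treats $*$ as $\hat x$.

For a tree edge $ab$, a letter $y$ and any original symbol $\hat x'$, a \emph{move of size $k$} changes $k$ counts from $(a,y,\hat x')$ to $(b,y,\hat x')$. It also changes $k$ counts from $(b,y,*)$ to $(a,y,*)$ in the reservoir of $(ab,y)$. Moves preserve both marginals. By routing counts along the trees, $O(1)$ moves of size $o(n)$ make $\lambda$ agree with $\lambda'$ outside the reservoirs. The $(x,y)$-marginals agree, so for each $y$ the remaining discrepancy is a circulation on a forest. It is therefore zero.

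It remains to bound the effect of one move. Before the move, mark a uniform $k$-subset $K$ of the positions carrying $(a,y,\hat x')$. After the move, mark a uniform $k$-subset of those carrying $(b,y,\hat x')$. Let $I$ be the union of $K$ and the reservoir positions. The joint law of $I$ and the letters outside $I$ is the same in both cases. Condition on them.

In both cases, $\mathbf{x}_I$ is now a uniform arrangement of the same numbers of $a$'s and $b$'s, each at least $l-o(n)$. The function $f$ depends only on $\mathbf{x}_I$, and $g$ depends only on $K$. The set $K$ is a uniform $k$-subset of the $a$-positions in the first case, and of the $b$-positions in the second. Its marginal law is uniform in both. By the correlation bound, both averages are within $O(\sqrt{k/l})=o(1)$ of the same product of means.
\end{proof}

\subsection{Simulation of Decoders}\label{app:sim}
A \emph{decoder} is a randomized map from $(Z,\bY)$ to a word $\hat\bX\in\hat\cX^n$. We say that a scheme $(Z^*,\bX^*)$ \emph{$\eta$-simulates} $(Z,\bX)$ if, for every decoder $\hat\bX$ of the latter, there is a decoder $\hat\bX^*$ of the former such that
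\begin{equation}\label{eq:sim}
\big|\E[f(\pi\bX,\pi\bY)g(\pi\bY,\pi\hat\bX)]-\E[f(\pi\bX^*,\pi\bY^*)g(\pi\bY^*,\pi\hat\bX^*)]\big|\le\eta
\end{equation}
for all $[0,1]$-valued $f$ and $g$.

For $M\ge2$, let $\Pi^{[M]}$ be the law of the empirical distribution of $M$ independent samples from $u$, where $u\sim\Pi$. It has finite support, the same mean as $\Pi$, and the same edges. By Jensen's inequality, $\Pi^{[M]}[\Psi]\ge\Pi[\Psi]$ for every convex $\Psi$.

\begin{proposition}\label{prop:sim}
Let $\Pi$ have mean $P$, and fix $M\ge2$ and $\hat\cX$. Consider schemes in which $t=\tp(\bX)$ is nonrandom and $\Pi_n\to\Pi$ in probability. Then $\mathrm{SL}(\Pi^{[M]},t)$ $o(1)$-simulates them.
\end{proposition}

The proof uses the following notation. Let $A,A'$ be finite-valued, with alphabets that may grow with $n$, and let $T,T'$ be tight random vectors. Write $(A,T)\simeq(A',T')$ if, for each $\theta$,
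\[
\sup_{|g|\le1}\big|\E[g(A)e^{\ii\theta\cdot T}]-\E[g(A')e^{\ii\theta\cdot T'}]\big|\to0 .
\]
This holds if and only if there are couplings with $\Pr(A\ne A')\to0$ and $T-T'\to0$ in probability. One direction is immediate. For the other, add independent Gaussian noise of fixed variance to $T$ and $T'$. By Fourier inversion and dominated convergence, the absolute differences of the joint densities, summed over the values of $A$, tend to zero uniformly. By tightness, so does the total variation distance. Now let the variance tend to zero slowly.

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
Write $\Pi^*=\Pi^{[M]}$, and mark the quantities of $\mathrm{SL}(\Pi^*,t)$ with a star. By Lemma~\ref{lem:basic}(b), $t/n\to P$. So the starred schemes are $\Pi^*$-regular by Lemma~\ref{lem:SL}, with the same $\phi$ and $\Lambda$. Fix any sequence of decoders $\hat\bX$, and let $\lambda=\tp(\bX,\bY,\hat\bX)$.

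\myheading{Step 1: a summary of the decoder.}
Append to $Z$ the word $\phi(\bX)$, together with $\lceil\sqrt n\rceil$ independent uniform positions and the source letters at those positions. The word $\hat\bX$ is still computed from the original $Z$. By Lemmas~\ref{lem:comp} and~\ref{lem:basic}(c), the enlarged schemes are $\Pi$-regular.

Let $\hat\lambda$ be the empirical law of $(X,Y,\hat X)$ on the sampled positions, so that $\hat\lambda-\lambda/n\to0$ in probability. Define
\[
\kappa=\tp(\phi(\bX),\bY),\qquad\sigma=\tp(\phi(\bX),\bY,\hat\bX),\qquad B=(\sigma,\hat\lambda).
\]
The summary $B$ is a randomized function of the enlarged $(Z,\bY)$. The type $\kappa$ is a marginal of both $\sigma$ and $\tau$.

\myheading{Step 2: simulation at scale $\sqrt n$.}
The starred decoder knows $\kappa^*$. It also knows
\[
N^*=n^{-1/2}\sum_jp_{U_j}(X_j^*,Y_j^*),
\]
because $p_u$ is a function of $x$ plus a function of $y$, and $\tp(\bX^*,\bU)$ is available. The difference between $N^*$ and the variable $N$ of the starred scheme is a sum of forward martingale differences. Its variance tends to zero by Lemma~\ref{lem:SL} and the continuity of $p_u$. Hence Lemma~\ref{lem:conv} holds for the starred scheme with $N^*$ in place of $N$.

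By concavity, $\Pi[\Sigma]-\Pi^*[\Sigma]$ is positive semidefinite. Let $G$ be an independent centered Gaussian vector with this covariance. The pairs $(\kappa,T)$ and $(\kappa^*,T^*)$ have the same law, since the law of $\tau$ depends only on $t$. Apply Lemma~\ref{lem:conv} to both schemes, with $g$ a function of $\kappa$ or $\kappa^*$, and divide by the starred Gaussian factor. This gives
\[
(\kappa^*,N^*)\simeq(\kappa,N+G).
\]

Take the corresponding coupling, and extend it by the conditional law of $B$ given $(\kappa,N+G)$. The starred decoder draws $B^*=(\sigma^*,\hat\lambda^*)$ from the resulting conditional law of $B$ given $(\kappa^*,N^*)$. Then $(B^*,N^*)\simeq(B,N+G)$, and $\sigma^*$ has marginal $\kappa^*$ with high probability.

Lemma~\ref{lem:conv} is uniform in $g$, so it also applies to randomized functions. Using it once more for each scheme, we get, uniformly in $g$,
\begin{align*}
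\E[g(B^*)e^{\ii\theta\cdot T^*}]&=e^{-\theta^\top\Pi^*[\Sigma]\theta/2}\,\E[g(B^*)e^{\ii\theta\cdot N^*}]+o(1)\\
&=e^{-\theta^\top\Pi[\Sigma]\theta/2}\,\E[g(B)e^{\ii\theta\cdot N}]+o(1)=\E[g(B)e^{\ii\theta\cdot T}]+o(1).
\end{align*}
That is, $(B^*,T^*)\simeq(B,T)$.

\myheading{Step 3: exact agreement of types.}
By Step 2 there are a coupling and integers $1\le k_n=o(\sqrt n)$ such that, with high probability, $B^*=B$, $\kappa^*=\kappa$ and $\|\tau^*-\tau\|\le k_n$. On this event $\tau^*-\tau\in\Lambda$.

Let $\zeta$ be independent and uniform on a box of side $l_n$ in a fixed basis of $\Lambda$, where $k_n\ll l_n\ll\sqrt n$. Then $(B,\tau+\zeta)$ and $(B^*,\tau^*+\zeta)$ are at total variation distance $o(1)$. Lemma~\ref{lem:smooth} removes $\zeta$ from both. We may therefore couple the two experiments so that
\begin{equation}\label{eq:exact}
(B^*,\tau^*)=(B,\tau)\quad\text{with high probability.}
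\end{equation}

\myheading{Step 4: the output word.}
Let $\mathcal{K}$ be the compact convex set of the laws
\[
\lambda_K(x,y,\hat x)=\int u(x)W(y|x)K(\hat x|u,y)\,\Pi^*(du),
\]
where $K$ ranges over kernels. Its support function in the direction $\psi$ is $\Pi^*[\Psi]$, where
\[
\Psi(u)=\sum_y\max_{\hat x}\sum_xu(x)W(y|x)\psi(x,y,\hat x)
\]
is convex and continuous. Condition on the decoder's randomness. Subtracting a backward martingale and applying Lemma~\ref{lem:basic}(b), we find that, up to errors that vanish in probability,
\[
\frac1n\sum_i\psi(X_i,Y_i,\hat X_i)=\frac1n\sum_i\sum_x\nu_i(x)\psi(x,Y_i,\hat X_i)\le\Pi_n[\Psi]=\Pi[\Psi]\le\Pi^*[\Psi].
\]
Taking finite nets of directions $\psi$, we conclude that the distance from $\lambda/n$ to $\mathcal{K}$ tends to zero in probability. The same then holds for $\hat\lambda$ and for $\hat\lambda^*$.

The starred decoder picks $K$ with $\lambda_K$ nearest to $\hat\lambda^*$, and draws $\hat X_j^*\sim K(\cdot|U_j,Y_j^*)$ independently. The normalized type of $(\bX^*,\bU,\bY^*)$ converges in probability, so the resulting joint type is $n\lambda_K+o(n)$ in probability. If $\sigma^*$ has marginal $\kappa^*$, the decoder then changes as few output letters as possible so that $\tp(\phi(\bX^*),\bY^*,\hat\bX^*)=\sigma^*$. This takes $o(n)$ changes in probability.

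Let $\lambda^*=\tp(\bX^*,\bY^*,\hat\bX^*)$. By~\eqref{eq:exact}, with high probability $\lambda$ and $\lambda^*$ share the marginals $\tau$ and $\sigma$, and both are within $o(n)$ of $n\lambda_K$. For each edge $ab$ and each $y$,
\[
\sum_{\hat x}\min\{\lambda_K(a,y,\hat x),\lambda_K(b,y,\hat x)\}\ge w\int u(a)u(b)\,\Pi^*(du)>0 .
\]
Hence Lemma~\ref{lem:cont} applies. Since $\pi$ is uniform, the two expectations in~\eqref{eq:sim} are the means of $\E_\lambda[fg]$ and $\E_{\lambda^*}[fg]$. Their difference is $o(1)$, uniformly in $f$ and $g$. The sequence of decoders was arbitrary, so the bound is uniform over decoders as well.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
It suffices to treat $[0,1]$-valued losses. Indeed, mix every prediction with the uniform distribution, with weight $\eps'$. This raises the logarithmic loss by at most $-\log(1-\eps')$, and bounds it by $\log(m/\eps')$. The bounded case with a smaller $\eps$ then applies.

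Choose $k$ with $\sqrt{m/k}\le\eps/2$. Put $\hat\cX=\cX^k$ and $\eta=\eps/4m$. Since $h$ is uniformly continuous, we can choose $M\ge2$ with $|\Pi^{[M]}[h]-\Pi[h]|\le\eps/3$ for all $\Pi$.

\myheading{The library.}
Let $\mathcal{P}$ be the compact set of measures with mean $P$. Each $\Pi\in\mathcal{P}$ has a radius $\delta>0$ with the following two properties.
\begin{enumerate}
\item If $d(\Pi',\Pi)<\delta$, then $|\Pi'[h]-\Pi[h]|\le\eps/3$.
\item Every scheme with $n\ge1/\delta$, nonrandom type $t$ and $\E\,d(\Pi_n,\Pi)\le2\delta$ is $\eta$-simulated by $\mathrm{SL}(\Pi^{[M]},t)$.
\end{enumerate}
If the second property failed for every $\delta$, we would obtain a sequence contradicting Proposition~\ref{prop:sim}. Finitely many of these open balls, with centers $\Pi^v$ and radii $\delta_v$, cover $\mathcal{P}$. Let $Q_v$ be the channel defined by $(\Pi^v)^{[M]}$.

\myheading{The selection rule.}
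Let $Z$ be a representation of the i.i.d.\ source. All $o(1)$ terms below are uniform in $Z$. By Lemma~\ref{lem:basic}(b), the mean of $\Pi_n$ tends to $P$ in probability. By Lemma~\ref{lem:self} and compactness, $\bar\Pi_n$ then lies in one of the balls with high probability. Let $V$ be the index of the first such ball, or a fixed index if there is none. Put $t=\tp(\bX)$, and define $Z^*$ by the selection rule $p(v|t)=\Pr(V=v\,|\,t)$.

Append $(V,t)$ to $Z$, and call the new profile $\Pi_n^+$. Since $H(V,t)=O(\log n)$, Lemmas~\ref{lem:basic}(c) and~\ref{lem:self} give $\E\,d(\Pi_n^+,\bar\Pi_n)\to0$. By Markov's inequality, with high probability over $(V,t)$,
\[
\E\big[d(\Pi_n^+,\Pi^V)\,\big|\,V,t\big]\le2\delta_V .
\]
The pair $(V,t)$ is a function of $(Z,\bX)$. Conditioning on its value $(v,t)$ therefore gives a scheme, whose profile is $\Pi_n^+$. Under the same conditioning, the single-letter representation is $\mathrm{SL}((\Pi^v)^{[M]},t)$. The pair $(V,t)$ has the same law in both experiments, and $Z^*$ determines it. By the second property, $Z^*$ $2\eta$-simulates $Z$ for large $n$.

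\myheading{Rate constraint.}
By Lemma~\ref{lem:basic}(a), the first property, the choice of $M$ and~\eqref{eq:Iv},
\[
\tfrac1nI(\bX;Z|\bY)=H(X|Y)-\E\,\bar\Pi_n[h]\ge\E I_V-\tfrac{2\eps}3-o(1).
\]

\myheading{Classification constraint.}
Consider the decoder that draws $k$ independent samples $\bX^{(1)},\dots,\bX^{(k)}$ from $P_{\bX|Z,\bY}$, and outputs them as one word $\hat\bX\in\hat\cX^n$. For a task $F=(f,\ell)$, put
\[
\hat f(\mathbf{y},\hat{\mathbf{x}})=\frac1k\sum_{j=1}^kf(\cdot|\mathbf{x}^{(j)},\mathbf{y}).
\]
Let $a(\mathbf{y},\hat{\mathbf{x}})$ be an optimal action for this distribution. We may assume that one exists, by closing the set of loss vectors.

For each $\pi$, the vector $\hat f(\pi\bY,\pi\hat\bX)$ is an average of $k$ conditionally independent unbiased estimates of the posterior of the label of $F^\pi$. Its expected $\ell_1$ error is at most $\sqrt{m/k}$, and this error bounds the excess loss of the action. With $g_s=\ell(s,a(\cdot,\cdot))$, we obtain
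\[
\sum_{s=1}^m\E\big[f(s|\pi\bX,\pi\bY)\,g_s(\pi\bY,\pi\hat\bX)\big]\le\bar L(F|Z)+\frac\eps2 .
\]
By~\eqref{eq:sim}, passing to the simulating decoder changes the left side by at most $2m\eta=\eps/2$. The new sum is the average over $\pi$ of the losses of decision rules for $F^\pi$ based on $Z^*$ and the side information. Hence $\bar L(F|Z^*)\le\bar L(F|Z)+\eps$. Finally, the law of the single-letter experiment is invariant under reordering, so $\bar L(F|Z^*)=L(F|Z^*)$. \qed

\subsection{Proof of Theorem~\ref{thm:RDC}}\label{app:RDC}
Since $Z^*$ determines $(V,\tp(\bX))$, its risk is the sum that appears in the constraints of~\eqref{eq:LP}. The left inequality is then~\eqref{eq:rate}.

For the right inequality, let $Z$ satisfy all constraints in $\Theta$. By symmetry, $\bar L(F|Z)\le C$ for every $(F,C)\in\Theta$. Theorem~\ref{thm:main} gives a selection rule that is feasible for $\Theta+\eps$ and has $\E I_V\le\frac1nI(\bX;Z|\bY)+\eps$.

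For expected length, the right inequality follows because the length is at least $I(\bX;Z|\bY)$. The left inequality follows from the channel simulation described after~\eqref{eq:rate}. The library is finite, so the total simulation error is $o(1)$. This changes every risk by $o(1)$, uniformly over tasks with at most $m$ classes. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}\label{app:binary}
We apply Theorem~\ref{thm:RDC}. Condition on $V=v$ and on a type with $t/n\to P$; the remaining types have total probability $o(1)$. Divergence from a product law is superadditive over disjoint sets of positions. By~\eqref{eq:prod} and symmetry, the posterior of any $k$ fixed positions is therefore within $o(1)$ of $\prod\nu_i^\circ$ in expected divergence. So a task that involves a fixed number of positions has, in the limit, the risk that it has under the memoryless channel alone.

\myheading{Part (a).}
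Let $b_v=\E|2\Pr(X=1|U)-1|$ under $Q_v$. The limiting distortion is $(1-b_v)/2$, and the limiting error probability for a parity is $(1-b_v^k)/2$. By Jensen's inequality, $I_v\ge\varphi(b_v)$, with equality for a binary symmetric channel.

The right side of~\eqref{eq:parity} is convex in $(D,C)$, hence continuous for $D,C>0$. Taking $B=b_V$ and letting $\eps\to0$ gives the converse. For achievability, select a binary symmetric channel at random. Finitely many channels suffice by Carath\'eodory's theorem.

If $k\le2$, the power series shows that $\varphi$ is a convex function of $b^k$. A constant $B$ is then optimal for each constraint separately, and the larger constant satisfies both. So the penalty is zero.

If $k\ge3$, choose $b>0$ so small that $\varphi(b)/\log2>b^k$. Put $1-2D=b$ and $1-2C=\varphi(b)/\log2$. The distortion constraint alone needs rate $\varphi(b)$, which by strict convexity is attained only by $B\equiv b$. This choice violates the classification constraint. That constraint alone is met at rate $\varphi(b)$ by a $\{0,1\}$-valued $B$. The minimum in~\eqref{eq:parity} is attained, so the penalty is positive.

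\myheading{Part (b).}
If the letters $0$ and $1$ are not joined by an edge, then $Q_v$ is lossless and $I_v=H(X|Y)$. Otherwise $\Lambda$ contains $e_{00}+e_{11}-e_{01}-e_{10}$, and adding this vector to $\tau$ flips $S$. By Lemmas~\ref{lem:SL} and~\ref{lem:smooth}, the conditional entropy of $S$ then tends to $\log2$. Hence lossless channels must be selected with probability at least $1-c-O(\eps)$.

Every channel with limiting distortion $D_v$ has $I_v\ge R_{\mathrm{WZ}}(D_v)$. Set aside lossless selections of total probability $\max\{1-c-O(\eps),0\}$, and apply the convexity and monotonicity of $R_{\mathrm{WZ}}$ to the remaining selections. As $\eps\to0$, continuity gives the lower bound in~\eqref{eq:ip}.

The bound is achieved by selecting the identity channel with probability $1-c$, and otherwise an optimal Wyner--Ziv test channel for distortion $D/c$. \qed

\end{document}
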